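# Trading Measurements for Noise: Sharp Thresholds for Learning Diffusion Models from Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far down the noise schedule a diffusion model can be learned when every training sample is corrupted, and we give algorithms that get there. Our main idea is to repeat the further corruption step of Ambient Diffusion and make it permanent: hide a measurement, learn to predict it, discard it, and use the prediction to build part of a Gaussian-noised sample. For random inpainting with erasure probability $p$ and finitely many pixel values ranging from $-1$ to $1$, the worst-case threshold is the noise variance at which a random sign has minimum mean squared error $p$. For $\alpha n$ Gaussian measurements with noise variance $\sigma^2>0$ in dimension $n\to\infty$, we find the threshold of each individual distribution. It is $(\sigma^2+v^*)/\alpha$, where $v^*$ is the optimal per-pixel restoration error. This second result assumes bounded norm, information stability and $v^*>0$, and it excludes countably many $\alpha$. Above either threshold, our algorithms sample the noised distribution with vanishing total variation error, provided that polynomially many supervised problems are solved to small inverse-polynomial excess loss. Below it, exponentially many corrupted samples are needed to rule out a macroscopically different distribution. We assume no smoothness of the density or the score.

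## 1 Introduction

In many scientific applications, a generative model must be trained on incomplete measurements. AmbientGAN [2] showed that a distribution can be identifiable from such data even when no individual sample can be restored. Daras et al. [1] brought this problem to diffusion models. They corrupt each sample a little further and train a network to predict what was removed, which provably yields the optimal restoration of further corrupted inputs.

Diffusion sampling needs a different object, the denoiser $\mathbb E[x_0\mid x_t]$ for fully observed noisy inputs. Daras et al. asked whether it can be recovered at every noise level. They proved an abstract identifiability statement, used an approximate sampler, and left open the design of an algorithm. They also left open the case of noisy measurements, and the trade-off between concealing training samples and learning their distribution.

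Identifiability with infinite data says little about what is learnable in high dimension. We show that the answer changes abruptly at a critical noise level, which we compute for the two corruption models analyzed in [1].

**Prior work in learning from corrupted data.** Samples with additive Gaussian noise suffice to learn the denoisers at all higher noise levels [3]. Our task is therefore to produce such samples at the lowest possible level. Approximate message passing produces approximately Gaussian errors and has been used for self-supervised training [7], but without a total variation guarantee on the whole sample. Expectation-maximization and dataset refinement [4, 5, 6] retrain a model on its own outputs, as we do. The guarantee in [5] for the clean distribution *assumes* that its error is controlled by the error in the corrupted distribution. We prove an inequality of this kind for noised distributions, and find where it stops being true.

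**Prior work in information theory.** For inpainting, the statistical comparison between erasure and noise follows from the classical theory of less noisy channels [12, 13, 14, 15]. That theory compares divergences and does not provide a sampler.

For Gaussian measurements, our threshold comes from the replica formula. The formula was proved for independent coordinates in [8, 9]. Reeves [10] proposed it for dependent signals and singled out concentration of the information density as a key hypothesis. We use the formula as a tool, and prove the version we need by combining the row increments of [8] with the Hamilton–Jacobi method [11]. It concerns restoration under a *known* prior. Our results concern learning the prior, and they control divergences to within $o(1)$, where the formula has error $o(n)$.

**Our contributions.**

- We give self-training algorithms that turn corrupted samples into samples of the noised distribution. Their errors grow only polynomially, although each round trains on the output of earlier rounds.
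- For random inpainting, the algorithm works for every distribution over a finite pixel alphabet and attains the exact worst-case threshold (Theorem 4.1).
- For noisy Gaussian measurements, the algorithm works at every level above the threshold of a bounded, information stable distribution, for all but countably many measurement ratios (Theorem 4.2).
- In the same setting we prove a dichotomy. Above the threshold, the corrupted data control the noised distribution with a dimension-free constant, against every bounded alternative. Below it, they leave the distribution undetermined, unless individual samples can already be restored with vanishing error.

## 2 Background

**Diffusion.** Let $x\sim p_0$ in $\mathbb R^n$, and let $p_t$ be the law of $x_t=x+\sqrt t\,g$. Throughout, $g$ denotes a standard Gaussian. We write $|\cdot|$ for the Euclidean norm and use the per-pixel quantities
$$\|x\|^2=|x|^2/n,\qquad x\circ x'=x\cdot x'/n,\qquad \mathbb B=\{x:\|x\|\le1\}.$$
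All data distributions are supported in $\mathbb B$. We write $W_1$ for the Euclidean Wasserstein distance, and $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2\le \mathrm{KL}(Q\|P)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$.

It is convenient to use the signal-to-noise ratio (SNR) $\gamma=1/t$ and the observation $X=\gamma x+\sqrt\gamma\,g$. Let $h$ and $\Sigma$ be the posterior mean and covariance of $x$. Let $h_q$ be the posterior mean under another prior $q_0$. We use three standard identities [17, 18, 19]:
$$\partial_\gamma I(x;X)=\tfrac12\mathbb E\operatorname{tr}\Sigma,\qquad \partial_\gamma\mathbb E\operatorname{tr}\Sigma=-\mathbb E|\Sigma|_F^2,\qquad \partial_\gamma \mathrm{KL}(q_{1/\gamma}\|p_{1/\gamma})=\tfrac12\mathbb E_q|h_q-h|^2.\tag{2.1}$$
They also hold conditionally on further observations of $x$ with independent noise. By the last identity, $\mathrm{KL}(q_t\|p_t)$ is the integrated squared difference between the two denoisers over all levels above $t$.

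**Corruptions.** We write $\mathrm{corrupt}(p_0)$ for the law of one corrupted sample.

- *Random inpainting.* Pixels take values in a finite set $\mathcal X\subset[-1,1]$ that contains $\pm1$. Each pixel is replaced by the symbol $*$ independently with probability $p\in(0,1)$.
- *Gaussian measurements.* We observe $m$ *rows* $(a,y)$, independent given $x$, with $a\sim\mathcal N(0,I/n)$ and $y=a\cdot x+\sigma\xi$ for $\xi\sim\mathcal N(0,1)$. Here $\sigma>0$ is fixed and $m/n\to\alpha>0$.

**Information stability.** A sequence of distributions $p_0$, indexed by $n$, is *information stable* if there is a function $\iota$ such that, for all $\gamma,\epsilon>0$,
$$\Big|\tfrac1n\mathrm{KL}\big(\mathcal N(x,I/\gamma)\,\|\,p_{1/\gamma}\big)-\iota(\gamma)\Big|\le\epsilon\qquad\text{w.o.p. over }x\sim p_0.$$
Then $\iota(\gamma)=\lim I(x;X)/n$. So $\iota$ is concave with slopes in $[0,1/2]$, and we set $\iota(0)=0$.

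By Tweedie's formula, the divergence above is a $2\gamma\sqrt n$-Lipschitz function of $x\in\mathbb B$. Stability therefore follows from concentration of measure, along any subsequence on which $I(x;X)/n$ converges. This covers product measures on $[-1,1]^n$ and images of a Gaussian under $O(1)$-Lipschitz generators into $\mathbb B$. It also covers binary linear codes, on which the divergence is constant.

Define the replica potential
$$\psi(u)=\tfrac12\big(\sigma^2u-1-\log(\sigma^2u)\big),\qquad \Phi(\mu,\gamma)=\min_{u>0}\big[\iota(\gamma+\mu u)+\mu\psi(u)\big].\tag{2.2}$$
For $\mu>0$, all minimizers lie in $[1/(1+\sigma^2),1/\sigma^2]$. If the minimizer $u^*$ for $\Phi(\alpha,0)$ is unique, we put
$$v^*=\frac1{u^*}-\sigma^2,\qquad t^*=\frac{1}{\alpha u^*}=\frac{\sigma^2+v^*}{\alpha}.\tag{2.3}$$
Uniqueness fails for at most countably many $\alpha$. Indeed, $\min_\gamma[2\iota(\gamma)+\sigma^2\gamma-\alpha\log\gamma]$ is concave in $\alpha$, and its minimizer is unique wherever it is differentiable.

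## 3 Method

We address two questions.

1. At which levels $t$ does approximate knowledge of $\mathrm{corrupt}(p_0)$ determine $p_t$?
2. At those levels, can supervised learning on corrupted data produce a sampler for $p_t$?

Our algorithms maintain a *state* for each sample. It consists of the remaining measurements and a partly built Gaussian observation. A round hides one piece of the measurements and trains a predictor for it. It then discards that piece and uses the prediction to extend the Gaussian observation.

The intuition is that an error in the predictor reflects an error in the conditional law of the hidden piece. Discarding the piece removes the second error from the state, and the synthetic step inserts the first. If the step is small enough, the removal pays for the insertion.

### 3.1 Training

All losses are population losses under the law of the current state, including its synthetic part. A predictor has *excess loss* at most $\varepsilon$ if no measurable predictor improves its loss by more than $\varepsilon$.

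**Inpainting.** There are $n$ rounds. Before round $i$, entries $1,\dots,i-1$ of the state are real numbers, and the others are the original entries in $\mathcal X\cup\{*\}$. We hide entry $i$ and call the rest $z$. We fit the conditional law $\hat\nu_i(\cdot\mid z)$ of the hidden entry, including the symbol $*$, with the cross-entropy loss.

**Gaussian measurements.** Fix $\alpha_1<\alpha$. We draw $N\sim\mathrm{Poisson}(\alpha_1n)$ conditioned on $N\le m$, keep the first $N$ rows, and place them independently and uniformly in bins $B_1,\dots,B_K$. Put $\Delta=\alpha_1n/K$ and $X_0=0$.

Before round $j$, the state is $(B_j,\dots,B_K,X_{j-1})$. For $J=j,\dots,j+T$, let $Z_{j,J}=(B_{J+1},\dots,B_K,X_{j-1})$. We fit a $\mathbb B$-valued predictor $\hat h_{j,J}$ with the loss
$$\frac1\Delta\,\mathbb E\sum_{(a,y)\in B_J}\big(y-a\cdot \hat h_{j,J}(Z_{j,J})\big)^2.\tag{3.1}$$
This is the held-out part of the Ambient Diffusion objective, with $X_{j-1}$ as an extra input.

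### 3.2 Sampling

**Inpainting.** For a law $\pi$ on $\mathcal X$, let $\mathsf M\pi=(1-p)\pi+p\delta_*$ and $\mathsf N\pi=\pi*\mathcal N(0,t)$. If the prediction has the form $\mathsf M\pi$, we replace entry $i$ by a draw from $\mathsf N\pi$. Earlier errors can produce predictions of other forms. For $t$ at or above the threshold, Lemma A.2 extends the rule to a map $\mathsf R$, from all laws $\nu$ on $\mathcal X\cup\{*\}$ to densities on $\mathbb R$, such that
$$H(\mathsf R\nu,\mathsf N\pi)\le H(\nu,\mathsf M\pi)\qquad\text{for all }\nu,\pi.\tag{3.2}$$
This map concerns one pixel and depends only on $(\mathcal X,p,t)$. Round $i$ replaces entry $i$ by a draw from $\mathsf R\hat\nu_i(\cdot\mid z)$. The final state is the output.

**Gaussian measurements.** We draw $J$ uniformly from $\{j+1,\dots,j+T\}$. Let $b$ be the projection of $\hat h_{j,j}(Z_{j,j})$ onto the $\|\cdot\|$-ball of radius $r_j$ around $\hat h_{j,J}(Z_{j,J})$. The second prediction uses fewer rows and guards against rare large errors. We discard $B_j$ and set
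$$X_j=X_{j-1}+\eta_j b+\sqrt{\eta_j}\,g,\qquad \eta_j=\gamma_j-\gamma_{j-1}.\tag{3.3}$$
This is a reverse diffusion step in stochastic localization form [20]. Once $\gamma_j\ge1/t$, we output $X_j/\gamma_j+\sqrt{t-1/\gamma_j}\,g$. The *schedule* $(\alpha_1,T,\gamma_j,r_j)$ is specified in Sections A.4 and A.5. It depends on $p_0$ only through $\iota$.

In both algorithms, only the law of the output is guaranteed. An output need not be a noisy copy of the sample that produced it.

## 4 Theory

We write $Q^{\rm in}$ for the law of the input and $\hat p$ for the law of the output. On real data, $Q^{\rm in}=\mathrm{corrupt}(p_0)$. The input may also come from an approximate generator of corrupted samples. All proofs are in the Appendix.

We call $p_0$ *undetermined at level $t$* if there are $c>0$ and distributions $q_0$, supported in the support of $p_0$, such that for all large $n$,
$$\mathrm{KL}\big(\mathrm{corrupt}(q_0)\,\|\,\mathrm{corrupt}(p_0)\big)\le e^{-cn},\qquad \mathrm{KL}(q_t\|p_t)\ge cn,\qquad W_1(q_t,p_t)\ge c\sqrt n.\tag{4.1}$$
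In that case, no algorithm can distinguish the two using $e^{cn/2}$ corrupted samples, although their noised versions differ by a constant per pixel.

Let $\mathrm{mmse}_\pm(t)$ be the minimum mean squared error of a uniform sign in Gaussian noise of variance $t$. It increases continuously from $0$ to $1$.

**Theorem 4.1 (Random inpainting).** *Let $t_p$ solve $\mathrm{mmse}_\pm(t_p)=p$.*

*(a) Let $t\ge t_p$, and suppose that every predictor has excess loss at most $\varepsilon$. For every $n$ and every distribution $p_0$ on $\mathcal X^n$,*
$$H(\hat p,p_t)\le H\big(Q^{\rm in},\mathrm{corrupt}(p_0)\big)+n\sqrt\varepsilon .$$

*(b) For $0<t<t_p$, the uniform distribution on $\{\pm1\}^n$ is undetermined at level $t$.*

As $p\to1$, we have $t_p\sim1/(1-p)$. In contrast, a fixed rule that turns each masked pixel into a noisy copy of itself requires $\mathrm{TV}(\mathcal N(1,t),\mathcal N(-1,t))\le1-p$. This forces $t$ to be at least of order $(1-p)^{-2}$. With 90% of the pixels missing, the two variances are about $9$ and $63$.

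**Theorem 4.2 (Gaussian measurements).** *Let $p_0$ be information stable and supported in $\mathbb B$. Let $\sigma>0$, and suppose that the minimizer defining $\Phi(\alpha,0)$ is unique. The constants $C,c>0$ below do not depend on $n,K,\varepsilon,Q^{\rm in}$ or $q_0$, and $n$ is sufficiently large.*

*(a) The optimal per-pixel squared error for restoring $x$ from its $m$ rows tends to $v^*$. So does the optimal error for restoring $x$ from $x_{t^*}$.*

*(b) Let $t>t^*$ and $K\ge\alpha n$. There is a schedule such that, if every predictor has excess loss at most $\varepsilon$, then*
$$\mathrm{KL}(\hat p\,\|\,p_t)\le C\Big(\mathrm{KL}\big(Q^{\rm in}\|\,\mathrm{corrupt}(p_0)\big)+n\varepsilon+\frac{n^2}{K}\Big)+e^{-cn}.$$

*(c) Let $t>t^*$. For every distribution $q_0$ on $\mathbb B$,*
$$\mathrm{KL}(q_t\|p_t)\le C\,\mathrm{KL}\big(\mathrm{corrupt}(q_0)\,\|\,\mathrm{corrupt}(p_0)\big)+e^{-cn}.$$

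*(d) If $v^*>0$, then $p_0$ is undetermined at every level $0<t<t^*$. The alternative $q_0$ can be chosen information stable.*

Two examples follow from (a) and (2.3).

- For the uniform distribution on the sphere $\|x\|=1$, we have $\alpha t^*=\sigma^2+t^*/(1+t^*)$. If $\alpha<1$, then $t^*\to(1-\alpha)/\alpha$ as $\sigma\to0$.
- If the per-pixel denoising error at every level $t$ is at most $\delta t$, with $\delta<\alpha$, then $t^*\le\sigma^2/(\alpha-\delta)$. This includes stable distributions on an unknown subspace of dimension $\delta n$.

Parts (a), (c) and (d) settle one precise form of the trade-off raised in [1]. Consider an adversary who knows $p_0$ and obtains a corrupted training sample. Asymptotically, the adversary restores it exactly as well as from a copy with noise variance $t^*$. This is also the level down to which the distribution can be learned. Without further structural assumptions, Gaussian measurements therefore give the same trade-off as adding noise at level $t^*$.

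The obstruction in (d) also applies to the trained restoration model. By (A.7), the optimal restorations from $m-1$ rows under $p_0$ and $q_0$ are exponentially close in mean square.

**Limitations.** The inpainting threshold is a worst-case one. The Gaussian threshold needs information stability, which generally excludes mixtures of components with different denoising errors. Our sampler applies to noiseless Gaussian measurements after adding noise, but the lower bound needs $\sigma>0$. The algorithms are reductions to supervised learning: they train new predictors, and we do not bound the cost of reaching a given excess loss. The constants in Theorem 4.2 may be very large near $t^*$. A learner who knows that $p_0$ lies in a restricted class may go below either threshold. We report no experiments.

## A Proofs

We repeatedly use the Donsker–Varadhan inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$. Taking $f=(c'n/2)\mathbf 1_E$ gives
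$$P(E)\le e^{-c'n}\quad\Longrightarrow\quad n\,Q(E)\le \tfrac{2}{c'}\big(\mathrm{KL}(Q\|P)+e^{-c'n/2}\big).\tag{A.1}$$

### A.1 Indistinguishable alternatives

The following construction is a use of soft covering [16].

**Lemma A.1.** *Let $Y$ be a corrupted sample of $x$, and let $U$ be independent of $(Y,x_t)$ given $x$. Put $\imath(U;Y)=\log (dP_{Y|U}/dP_Y)$. Suppose that, for constants $0\le R_1<R_2$,*
$$\imath(U;Y)\le nR_1\ \text{ w.o.p.},\qquad \mathbb E\,\imath(U;Y)^2=O(n^2),\qquad I(U;x_t)\ge nR_2 .$$
*Then $p_0$ is undetermined at level $t$.*

*Proof.* Let $R=(R_1+R_2)/2$ and $N=\lceil e^{nR}\rceil$. Draw independent copies $U_1,\dots,U_N$ of $U$, and set $q_0=\frac1N\sum_kp_0(\cdot\mid U_k)$. By symmetry, we may generate $Y$ from the first component. Jensen's inequality over $U_2,\dots,U_N$ gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{corrupt}(q_0)\|\mathrm{corrupt}(p_0)\big)\le\mathbb E\log\big(1+e^{\imath(U;Y)}/N\big)\le e^{-cn}.$$
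The last step uses Cauchy–Schwarz on the event $\imath(U;Y)>nR_1$.

The average $S=\frac1N\sum_k\mathrm{KL}(p_t(\cdot\mid U_k)\|p_t)$ has independent terms in $[0,2n/t]$ and mean at least $nR_2$. By Markov's and Chebyshev's inequalities, w.o.p. the first condition of (4.1) holds and $S\ge nR_2-1$.

Let $f(z)=\max_k\log[p_t(z\mid U_k)/p_t(z)]$. Then
$$\mathbb E_{q_t}f\ge S,\qquad \mathbb E_{p_t}f\le\log\mathbb E_{p_t}e^f\le\log N.$$
Donsker–Varadhan gives the second condition of (4.1). By Tweedie's formula, $f$ is $(2\sqrt n/t)$-Lipschitz, which gives the third. ∎

### A.2 Random inpainting

**Lemma A.2.** *For $t\ge t_p$, there is a measurable map $\mathsf R$ satisfying (3.2).*

*Proof.* We first recall a contraction argument from [14, 15]. For $x\sim\pi$ on $\mathcal X$ and any function $f$, we claim that
$$\mathbb E\operatorname{Var}(f(x)\mid x_t)\ge p\operatorname{Var}f(x).$$
We may assume $\mathbb E_\pi f=0$. On the polytope of laws with this property, the left side is concave in $\pi$ and the right side is linear. So it suffices to check the extreme points, which have at most two atoms.

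Take atoms $x,x'$ with weights $w,1-w$ and Gaussian likelihoods $\varphi,\varphi'$. The ratio $\mathbb E\operatorname{Var}(f\mid x_t)/\operatorname{Var}f$ equals $\int\varphi\varphi'/(w\varphi+(1-w)\varphi')$. This is convex in $w$ and symmetric about $1/2$. Its minimum is therefore $\mathrm{mmse}_\pm(4t/(x-x')^2)\ge p$, which proves the claim.

Apply the claim to $\pi_w=w\pi+(1-w)\pi'$ and $f=(\pi-\pi')/\pi_w$. The law of total variance gives
$$\int\frac{(\mathsf N\pi-\mathsf N\pi')^2}{\mathsf N\pi_w}\le(1-p)\sum_{\mathcal X}\frac{(\pi-\pi')^2}{\pi_w}.$$
For $a,b\ge0$, the integral $\int_0^1\frac{(a-b)^2\sqrt{w(1-w)}}{wa+(1-w)b}\,dw$ is a universal constant times $(\sqrt a-\sqrt b)^2$. Integrating in $w$ thus yields
$$H^2(\mathsf N\pi,\mathsf N\pi')\le(1-p)H^2(\pi,\pi')=H^2(\mathsf M\pi,\mathsf M\pi').$$

For unit vectors $\phi,\phi'$, we have $|s\phi-s'\phi'|^2=(s-s')^2+ss'|\phi-\phi'|^2$. Hence the map $s\sqrt{\mathsf M\pi}\mapsto s\sqrt{\mathsf N\pi}$, for $s\ge0$, is $1$-Lipschitz. Kirszbraun's theorem says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\Gamma:\mathbb R^{|\mathcal X|+1}\to L^2(\mathbb R)$ be such an extension.

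Put $\phi=\Gamma(\sqrt\nu)$. Expanding the Lipschitz inequality gives, for all $s\ge0$ and all $\pi$,
$$\int\phi^2-2s\int\phi\sqrt{\mathsf N\pi}\le1-2s\sum\sqrt{\nu\cdot\mathsf M\pi}.$$
Taking $s=0$ shows that $\int\phi^2\le1$. Letting $s\to\infty$ shows that $\int\phi\sqrt{\mathsf N\pi}\ge\sum\sqrt{\nu\cdot\mathsf M\pi}$. Define $\mathsf R\nu=\phi^2+(1-\int\phi^2)\,\mathcal N(0,t)$. This is a density with $\sqrt{\mathsf R\nu}\ge\phi$, so (3.2) follows. ∎

*Proof of Theorem 4.1.* (a) Let $Q_i$ be the law of the state after round $i$. Let $P_i$ be the law obtained from $x\sim p_0$ by noising its first $i$ pixels and masking the others.

In round $i$, the context $z$ has the same law under $P_{i-1}$ and $P_i$. The conditional laws of entry $i$ under these two are $\mathsf M\pi_z$ and $\mathsf N\pi_z$, where $\pi_z$ is the posterior of pixel $i$. Let $\hat Q$ draw $z$ from $Q_{i-1}$ and entry $i$ from $\hat\nu_i(\cdot\mid z)$. The excess loss bound gives $H^2(Q_{i-1},\hat Q)\le\varepsilon$. For any two joint laws,
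$$2-H^2(Q,P)=\int\big[2-H^2(Q(\cdot\mid z),P(\cdot\mid z))\big]\sqrt{dQ(z)\,dP(z)}.$$
So (3.2) implies
$$H(Q_i,P_i)\le H(\hat Q,P_{i-1})\le H(Q_{i-1},P_{i-1})+\sqrt\varepsilon.$$
Summing over the rounds proves (a).

(b) Obtain $U$ by flipping each sign of $x$ independently with probability $(1-\theta)/2$. As $\theta\to0$,
$$\tfrac1nI(U;Y)=(1-p)\tfrac{\theta^2}2+O(\theta^4),\qquad \tfrac1nI(U;x_t)=(1-\mathrm{mmse}_\pm(t))\tfrac{\theta^2}2+O(\theta^4).$$
For $t<t_p$ and small fixed $\theta$, the second quantity is larger. Since $\imath(U;Y)$ is a sum of bounded i.i.d. terms, Lemma A.1 applies. ∎

### A.3 The posterior under Gaussian measurements

Let $Z$ consist of $k$ rows, with matrix $A$ and noise vector $\xi$, together with $X=\gamma x+\sqrt\gamma g$. We write $\langle\cdot\rangle$ for the average over independent posterior samples $x',x'',\dots$. Given $Z$, the true $x$ is exchangeable with these samples.

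With $w=x'-x$ and $\theta=\sqrt\gamma$, the information density $\ell=\log(dP_{Z|x}/dP_Z)$ is
$$\ell=-\log\int\exp\Big(\theta\,g\cdot w-\frac{\theta^2|w|^2}2+\frac{\xi\cdot Aw}\sigma-\frac{|Aw|^2}{2\sigma^2}\Big)\,p_0(dx').\tag{A.2}$$
Put $i_x(k/n,\gamma)=\mathbb E[\ell\mid x]/n$, interpolated linearly in $k$. Since $|w|\le2\sqrt n$, three facts hold on bounded sets of $(k/n,\gamma)$, uniformly in $p_0$ and $x$.

1. We have $\mathbb E[\ell^2\mid x]=O(n^2)$.
2. For each $\epsilon>0$, $|\ell/n-i_x|\le\epsilon$ w.o.p. Indeed, $\ell$ is $O(\sqrt n)$-Lipschitz in the standard Gaussian variables $(g,\xi,\sqrt nA)$ on the convex set $\{|A|_{\rm op}\le C,\ |\xi|\le C\sqrt n\}$, which has overwhelming probability. Apply Gaussian concentration to a Lipschitz extension, and use fact 1 to compare the means.
3. The function $i_x$ is Lipschitz in $(k/n,\sqrt\gamma)$. For $\sqrt\gamma$, differentiate (A.2). For $k$, one more row adds to $\mathbb E[\ell\mid x]$ a conditional KL divergence, which lies in $[0,2/\sigma^2]$ by convexity.

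We say that a sequence of priors *has profile $F$* if $F$ is continuous and, for each $\epsilon>0$, $|\ell/n-F(k/n,\gamma)|\le\epsilon$ w.o.p., uniformly on bounded sets. In that case $I(x;Z)/n\to F$. So $F$ is Lipschitz, and it is concave in $\gamma$ with slopes in $[0,1/2]$.

**Lemma A.3.** *Suppose that the priors have profile $F$. Let $v_+/2\le v_-/2$ be the right and left derivatives of $F(\mu,\cdot)$ at a point $\gamma>0$. For each $\epsilon>0$, uniformly in a neighborhood of $(\mu,\gamma)$,*
$$2v_+-\epsilon\le\|x-x'\|^2\le2v_-+\epsilon\qquad\text{w.o.p.}$$

*Proof.* Regard (A.2) as a function of $\theta$, and put $L=g\cdot w-\theta|w|^2$. Then
$$\langle e^{sL}\rangle\le e^{2s^2n}\big\langle e^{sL-s^2|w|^2/2}\big\rangle=\exp\big(2s^2n+\ell(\theta)-\ell(\theta+s)\big).$$
The one-sided derivatives of $\theta\mapsto F(\mu,\theta^2)$ are $\theta v_\pm$. Take a small fixed $s$ of each sign, and then a small neighborhood. The profile assumption and Markov's inequality show that, w.o.p.,
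$$v_+-\epsilon/2\le-L/(\theta n)\le v_-+\epsilon/2.$$
Exchanging $x$ and $x'$ preserves the joint law with $Z$. It replaces $g$ by $g-\theta w$ and $w$ by $-w$, so it replaces $L$ by $L'=-g\cdot w$. Thus $L'$ obeys the same bounds. The claim follows from $L+L'=-\theta|w|^2$. ∎

**Lemma A.4 (Replica formula).** *An information stable sequence has profile $\Phi$.*

*Proof. Step 1: the value of a row.* Suppose first that the priors have some profile $F$. Suppose also that $\partial_\gamma F=v/2$ exists at a point with $\mu,\gamma>0$. Adding a row increases the mutual information by $-\mathbb E\log R-1/2$, where
$$R=\big\langle\exp\big(-(\xi-a\cdot w/\sigma)^2/2\big)\big\rangle\in(0,1].$$

Let $n\to\infty$ while the parameters tend to $(\mu,\gamma)$. By Lemma A.3, distinct posterior samples satisfy $\|w^i\|^2\to2v$ and $w^i\circ w^j\to v$ in probability. Hence the variables $a\cdot w^i$ converge jointly to $\sqrt v(g_0+g_i)$, with independent standard Gaussians $g_i$. All moments of $R$ then converge to those of
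$$(1+v/\sigma^2)^{-1/2}\exp\Big(-\frac{(\xi-\sqrt v\,g_0/\sigma)^2}{2(1+v/\sigma^2)}\Big).$$
By Jensen's inequality, $\log R$ is bounded in $L^2$. So the increment tends to $\frac12\log(1+v/\sigma^2)$. Summing increments near $(\mu,\gamma)$ shows that $F$ is jointly differentiable there, with
$$\partial_\mu F=\tfrac12\log(1+v/\sigma^2),\qquad\partial_\gamma F=v/2.\tag{A.3}$$

*Step 2: solving for $F$.* Fix $\mu>0$ and $\gamma\ge0$. For $0\le s\le\mu$, let
$$V(s)=\min_{u>0}\,[F(\mu-s,\gamma+su)+s\psi(u)].$$
At a minimizer with $s>0$, the concave function $F(\mu-s,\cdot)$ is touched from below by a smooth function. It is therefore differentiable there, with $v=-2\psi'(u)=1/u-\sigma^2\in[0,1]$. The minimizers lie in a fixed compact set, so $V$ is Lipschitz.

Wherever $V'(s)$ exists, it equals the $s$-derivative of the bracket at a minimizer. By (A.3),
$$V'(s)=-\tfrac12\log(1+v/\sigma^2)+uv/2+\psi(u)=0.$$
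Thus $V(0)=V(\mu)$. In particular, $F(0,\cdot)=\iota$ implies $F=\Phi$.

*Step 3: existence of the profile.* Suppose that the lemma fails. By facts 2 and 3, there are a point $(\mu,\gamma)$, an $\epsilon>0$ and a subsequence along which the set $\{x:|i_x(\mu,\gamma)-\Phi(\mu,\gamma)|>\epsilon\}$ has mass $e^{-o(n)}$.

By fact 3, the functions $i_x$ lie in a fixed compact metric space, under locally uniform convergence. Cover it by balls whose radius tends to zero so slowly that their number is $e^{o(n)}$. Keep the ball that carries the most mass from our set, and pass to a subsequence on which the centers converge. We obtain sets $S_n$ of mass $e^{-o(n)}$ on which $i_x\to F$ uniformly in $x$, with $F\ne\Phi$. Information stability forces $F(0,\cdot)=\iota$.

Let $Q$ be the law of $Z$ under the prior $p_0(\cdot\mid S_n)$. Its information density is $\ell-\log(dQ/dP)$. We have $dQ/dP\le e^{o(n)}$, and $Q(dQ/dP\le e^{-\delta n})\le e^{-\delta n}$ for each $\delta>0$. By fact 2, the conditioned priors therefore have profile $F$. This contradicts Step 2. ∎

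### A.4 The schedule and the basic estimates

Fix $t>t^*$. Let $\beta_0\le1/(2\sigma^2+3)$ be a sufficiently small positive constant that depends only on $\sigma$. Since $u^*$ is unique, we can choose $\alpha'<\alpha_1<\alpha$ so that a minimizer $u$ for $\Phi(\alpha',0)$ satisfies $\alpha'u>1/t$. Put $v=1/u-\sigma^2$. Choose $s_0\in(0,\alpha'/2)$ with
$$u(\alpha'-s_0)>1/t,\qquad us_0\le\beta_0(\alpha_1-\alpha').$$

Let $\rho(s)=\kappa e^{\Lambda s}$. We follow a path in the $(\mu,\gamma)$ plane, and call $-d\gamma/d\mu$ its *speed*.

- The *first leg* is the segment from $(\alpha_1,0)$ to $(\alpha'-s_0,\,us_0-\rho(s_0))$. Its speed is at most $\beta_0$.
- The *second leg* is $(\alpha'-s,\,us-\rho(s))$ for $s_0\le s\le\alpha'-s_0$. Its speed is $u-\Lambda\rho(s)$.

From now on, $C,C_1,\rho_0$ denote constants that do not depend on $\Lambda$ or $\kappa$, while $C'$ and $c$ may depend on them. We first choose $\Lambda$ large in terms of the constants $C$. We then choose $\kappa<\min(1,\sigma^2,s_0)$ so small that $\rho\le\rho_0$, $\Lambda\rho\le u/2$, the speeds are positive, and the path ends at an SNR above $1/t$.

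A *hybrid observation at $(\mu,\gamma)$* has $\mathrm{Poisson}(\mu n)$ rows and SNR $\gamma$. We write $h$ and $\Sigma$ for its posterior mean and covariance under $p_0$, and put $e=x'-h$.

**Lemma A.5.** *The following holds uniformly over $s\in[s_0,\alpha'-s_0]$ and $\rho\in[\kappa,\rho_0]$. Let $Z$ be a hybrid observation with $|\mu-(\alpha'-s)|\le\rho$ and $|\gamma-us|\le2\rho$. Then w.o.p. $Z$ is **good**, which means:*

*(i) $|\langle\|e\|^2\rangle-v|\le C\rho$ and $|\Sigma|_{\rm op}\le C\rho n$;*

*(ii) for each $d$ with $\|d\|\le2$, we have $|\|e\|^2-v|\le C\rho$ and $|e\circ d|\le C\sqrt\rho$ outside a set of posterior mass $e^{-cn}$.*

*Moreover, if $\bar Z$ is part of $Z$ and is itself such a hybrid observation, then $\|h(Z)-h(\bar Z)\|^2\le C_1\rho$ w.o.p.*

*Proof.* Convexity of $\psi$ and (2.2) give
$$\Phi(\alpha'-s,\gamma)\ge\Phi(\alpha',0)-s\psi(\gamma/s),$$
with equality at $\gamma=us$. The right side has slope $v/2$ there, and the left side is concave. So for $s\ge s_0/2$ and small $|\zeta|$,
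$$-C\zeta^2\le\Phi(\alpha'-s,us+\zeta)-\Phi(\alpha'-s,us)-v\zeta/2\le0.$$
Comparing the values at $0$, $\zeta$ and $2\zeta$ shows that both one-sided derivatives at $us+\zeta$ are within $4C|\zeta|$ of $v/2$. Now use Lemma A.3 with $\epsilon=\kappa$, compactness, and Poisson concentration. They give $|\|x-x'\|^2-2v|\le C\rho$ w.o.p.

By Markov's inequality, w.o.p. over $Z$, the same bound holds for two posterior samples outside an exponentially small set. Fix such a $Z$. Averaging over both samples gives the first part of (i). Averaging over one sample gives $|\|e\|^2-v|\le C\rho$ outside an exponentially small set. Polarization then gives $|e\circ e'|\le C\rho$ outside a set of pairs of mass $e^{-c'n}$. Hence
$$|\Sigma|_{\rm op}/n\le|\Sigma|_F/n=\langle(e\circ e')^2\rangle^{1/2}\le C\rho.$$

Suppose that $S=\{e\circ d>\delta\}$ has posterior mass at least $e^{-c'n/4}$, and let $\bar e$ be the mean of $e$ on $S$. Then $\|\bar e\|\ge\delta/2$. But $\|\bar e\|^2$ is the mean of $e\circ e'$ on $S\times S$, which is at most $C\rho+4e^{-c'n/2}$. So $\delta\le C\sqrt\rho$. Applying this also to $-d$ proves (ii).

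Finally,
$$\|h(Z)-h(\bar Z)\|^2=\mathbb E\big[\|x-h(\bar Z)\|^2-\|x-h(Z)\|^2\mid Z\big].$$
Both terms inside are bounded, and both are within $C\rho$ of $v$ w.o.p. Markov's inequality gives the last claim. ∎

**A test function for one row.** Fix an observation and a prediction $\hat h=h+d\in\mathbb B$. Let $0\le\beta\le1/\sigma^2$ and $\delta\in\{0,\kappa\}$. For a fresh row $(a,y)$, define
$$\tau=\beta\,(a\cdot d)(y-a\cdot\hat h)+\tfrac\delta2\beta^2(a\cdot d)^2.$$
For $d\ne0$, the variable $g=a\cdot d/\|d\|$ is a standard Gaussian. Suppose that the row measures $x'=h+e$. Given $g$, the variable $a\cdot e$ is Gaussian with mean $g\,(e\circ d)/\|d\|$ and variance at most $\|e\|^2$. Therefore
$$\mathbb E[e^\tau\mid x',g]\le e^{g^2\chi},\qquad\chi=\beta(e\circ d-\|d\|^2)+\tfrac12\beta^2\|d\|^2(\sigma^2+\delta+\|e\|^2).\tag{A.4}$$
We have $|\chi|\le C\beta\|d\|$, and
$$-\langle\chi\rangle=\beta\|d\|^2\Big[1-\tfrac\beta2\big(\sigma^2+\delta+\langle\|e\|^2\rangle\big)\Big],\qquad\langle\chi^2\rangle\le C\beta^2\|d\|^2\Big(\frac{|\Sigma|_{\rm op}}n+\|d\|^2\Big).\tag{A.5}$$
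The constants in these bounds depend only on $\sigma$.

**Lemma A.6 (One diffusion step).** *For $b\in\mathbb B$ and $0<\eta n\le1/\sigma^2$,*
$$\mathrm{KL}\big(\mathcal N(\eta b,\eta I)\,\|\,\langle\mathcal N(\eta x',\eta I)\rangle\big)\le\tfrac{\eta n}2\|b-h\|^2+C(\eta n)^2.$$

*Proof.* Compare both densities with $\mathcal N(\eta h,\eta I)$. The divergence equals $\frac\eta2|b-h|^2-\mathbb E\log R$, where
$$R=\langle e^S\rangle,\qquad S=\eta(b-h)\cdot e+\sqrt\eta\,g\cdot e-\eta|e|^2/2.$$
Jensen's inequality gives $\mathbb ER\ge1$ and $R\ge e^{-\eta n/2}$. Also $|R-1|\le\eta n/2+\langle S^2e^{|S|}\rangle$, which has $L^2$ norm at most $C\eta n$. Conclude with $-\log R\le1-R+(1-R)^2/R$. ∎

### A.5 Proof of Theorem 4.2

**Part (c).** Let $Q$ and $P$ be the laws of a hybrid observation under $q_0$ and $p_0$, and let $D(\mu,\gamma)=\mathrm{KL}(Q\|P)$. Put $d=h_q-h$. Let $G(Z)$ be the KL divergence between the two conditional laws of a fresh row. The chain rule, differentiation of the Poisson weights, and (2.1) give
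$$\partial_\mu D=n\,\mathbb E_QG,\qquad\partial_\gamma D=\tfrac n2\,\mathbb E_Q\|d\|^2.$$

Use the test function with $\hat h=h_q$ and $\delta=0$. Given $Z$, the variable $g$ has the same law under both priors, and $\mathbb E_Q[\tau\mid Z,g]=0$. Applying Donsker–Varadhan conditionally on $g$ gives $G\ge-\mathbb E_g\log\langle e^{g^2\chi}\rangle$.

Write $\chi_0=\chi-\langle\chi\rangle$, and let $\zeta$ be the posterior mass of $\{|\chi_0|>1/4\}$. From $e^s\le1+s+s^2e^{|s|}$ we get
$$\langle e^{g^2\chi_0}\rangle\le1+g^4e^{g^2/4}\langle\chi_0^2\rangle+C\zeta g^4e^{Cg^2}.$$
Now use $\log(1+s+s')\le s+(s')^r/r$, with a constant $r\in(0,1)$ small enough to make the last term integrable. This yields
$$G\ge-\langle\chi\rangle-C\langle\chi_0^2\rangle-C\zeta^r.\tag{A.6}$$
For $\beta=\beta_0$ we have $\zeta=0$. So at every observation, (A.5) gives
$$G\ge\tfrac{\beta_0}2\|d\|^2.\tag{A.7}$$

At a good observation, take $\beta=u=1/(\sigma^2+v)$. Lemma A.5 gives $\langle\chi_0^2\rangle\le C\rho\|d\|^2$, and $\zeta\le e^{-cn}$ when $\rho_0$ is small. Hence
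$$G\ge(u/2-C\rho)\|d\|^2-e^{-cn}.$$

Move along the path with $\mu$ decreasing at unit rate. By (A.7), $D$ does not increase on the first leg. On the second leg, the choice $\Lambda\ge2C$ and (A.1) give
$$\dot D\le Cn\,Q(Z\text{ is not good})+e^{-cn}\le C'D+e^{-cn}.$$

At the start, $D\le\mathrm{KL}(\mathrm{corrupt}(q_0)\|\mathrm{corrupt}(p_0))+e^{-cn}$. This holds because the Poisson count is at most $m$ w.o.p., and $k$ rows have divergence at most $2k/\sigma^2$. At the end, $D\ge\mathrm{KL}(q_t\|p_t)$ by data processing. Grönwall's inequality proves (c).

**Part (b).** Let $\gamma_j$ be the SNR on the path at $\mu_j=\alpha_1-j\Delta/n$, and let $T=\lceil\kappa n/(2\Delta)\rceil$. Note that $\Delta\le1$.

For a round contained in the first leg, set $r_j=\infty$. In such a round, $n\eta_j\le\beta_0\Delta$. For any other round, let $\rho$ be the smallest value of $\rho(s)$ in that round, and set $r_j^2=4C_1\rho$. In such a round, $n\eta_j\le(u-\Lambda\rho)\Delta$, and all the contexts $Z_{j,J}$ have parameters covered by Lemma A.5.

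Let $Q_j$ be the law of the state after round $j$. Let $P_j$ be its ideal law: given $x\sim p_0$, each remaining bin independently holds $\mathrm{Poisson}(\Delta)$ rows, and $X_j=\gamma_jx+\sqrt{\gamma_j}g$. Put $D_j=\mathrm{KL}(Q_j\|P_j)$. Then
$$D_0\le\mathrm{KL}(Q^{\rm in}\|\mathrm{corrupt}(p_0))+e^{-cn}.$$
We may assume that this is finite, in which case all the losses (3.1) are finite.

Fix a round $j$. Expectations below are under $Q_{j-1}$. Let $G_J$ be the conditional divergence of $B_J$ given $Z_{j,J}$, between $Q_{j-1}$ and $P_{j-1}$. Write $h_J=h(Z_{j,J})$ and $d_J=\hat h_{j,J}(Z_{j,J})-h_J$. The chain rule, convexity of KL, and Lemma A.6 give
$$\sum_{J=j}^{j+T}G_J\le D_{j-1},\qquad D_j\le D_{j-1}-G_j+\tfrac{n\eta_j}2\,\mathbb E\|b-h_j\|^2+C\Delta^2.\tag{A.8}$$

*What a discarded bin pays.* Use the test function with $d=d_J$ and $\delta=\kappa$. We allow $\beta$ to depend on $Z_{j,J}$, subject to $|\chi|\le1/4$. The predictor $f=\hat h_{j,J}-\kappa\beta d_J$ lies between $\hat h_{j,J}$ and $h_J$, so it takes values in $\mathbb B$. It satisfies
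$$(y-a\cdot f)^2-(y-a\cdot\hat h_{j,J})^2=2\kappa\tau.$$
The excess loss assumption therefore gives $\mathbb E\sum_{B_J}\tau\ge-\Delta\varepsilon/(2\kappa)$.

Under $P_{j-1}$, the Poisson exponential formula and (A.4) bound the conditional expectation of $\exp(\sum_{B_J}\tau)$ by
$$\big\langle\exp\big(\Delta[(1-2\chi)^{-1/2}-1]\big)\big\rangle\le1+\Delta\langle\chi\rangle+C\Delta\langle\chi^2\rangle.$$
Donsker–Varadhan now yields
$$G_J\ge\Delta\,\mathbb E\big[-\langle\chi\rangle-C\langle\chi^2\rangle\big]-C'\Delta\varepsilon.\tag{A.9}$$
With $\beta=\beta_0$, this becomes
$$G_J\ge\tfrac{\beta_0\Delta}2\,\mathbb E\|d_J\|^2-C'\Delta\varepsilon.\tag{A.10}$$
On the first leg, (A.8) and (A.10) give $D_j\le D_{j-1}+C'\Delta(\varepsilon+\Delta)$.

*The sharp rate.* In the other rounds, put $\omega=\min(\|d_j\|^2,4r_j^2)$, so that $\omega\le C\rho$. Take $\beta=u\omega/\|d_j\|^2$ if $Z_{j,j}$ is good and $d_j\ne0$, and take $\beta=0$ otherwise. Then $\beta\le u$ and $|\chi|\le C\sqrt\rho\le1/4$. At good observations, (A.5) and Lemma A.5 give
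$$-\langle\chi\rangle\ge(u/2-C\rho)\,\omega,\qquad\langle\chi^2\rangle\le C\rho\,\omega.$$
For $\Lambda$ large enough, (A.9) therefore implies
$$G_j\ge\tfrac{n\eta_j}2\,\mathbb E[\omega\,\mathbf 1_{\rm good}]-C'\Delta\varepsilon.\tag{A.11}$$

*The projection.* Let $E$ be the event that $Z_{j,j}$ is good and $\|\hat h_{j,J}-h_j\|\le r_j$, where $J$ is the index drawn by the algorithm. On $E$, the projection ball contains $h_j$, so $\|b-h_j\|^2\le\omega$. Off $E$, we have $\|b-h_j\|^2\le4$, because $b$ lies on a segment between two points of $\mathbb B$.

If $E$ fails, then $Z_{j,j}$ is not good, or $\|h_J-h_j\|>r_j/2$, or $\|d_J\|>r_j/2$. By Lemma A.5, the first two events are exponentially unlikely under $P_{j-1}$, so (A.1) applies to them.

For the third event, sum (A.10) over the $T$ possible values of $J$ and use (A.8). Since $T\Delta\ge\kappa n/2$, the random index satisfies $\mathbb E\|d_J\|^2\le C'(D_{j-1}/n+\varepsilon)$. Markov's inequality then gives
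$$\Pr(E^c)\le C'(D_{j-1}/n+\varepsilon)+e^{-cn}.$$

Combining this with (A.8) and (A.11), we find that in every round
$$D_j\le(1+C'\Delta/n)\,D_{j-1}+C'\Delta\,(\varepsilon+\Delta+e^{-cn}).$$
There are at most $K=\alpha_1n/\Delta$ rounds, so the total amplification is at most $e^{C'\alpha_1}$. The final divergence is thus at most $C'(D_0+n\varepsilon+n^2/K)+e^{-cn}$. Under the ideal law, the output has law exactly $p_t$. Data processing proves (b).

**Part (a).** Since $u^*$ is a minimizer, the concave function $\iota$ is touched from below at $1/t^*$ by a smooth function with slope $v^*/2$. So it is differentiable there. Derivatives of converging concave functions converge at such a point. By (2.1), the denoising error at level $t^*$ tends to $v^*$.

Next, let $u_\epsilon$ be a minimizer for $\Phi(\alpha,\epsilon)$. Then $u_\epsilon\to u^*$ as $\epsilon\to0$. Using $u_\epsilon+\epsilon/\alpha$ as a competitor for $\Phi(\alpha,0)$ gives
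$$\Phi(\alpha,\epsilon)-\Phi(\alpha,0)\ge\alpha\big[\psi(u_\epsilon)-\psi(u_\epsilon+\epsilon/\alpha)\big]=\epsilon v^*/2+o(\epsilon).\tag{A.12}$$
By Lemma A.4, (2.1) and concavity, the restoration error from $m$ rows has lower limit at least $v^*$.

For the upper limit, let $M(\mu,\gamma)$ be the optimal per-pixel error from a hybrid observation. By (2.1), $\partial_\gamma M=-\mathbb E|\Sigma|_F^2/n$. Given a fresh row, consider the estimate $h+\beta\Sigma a\,(y-a\cdot h)$ with $\beta=1/(\sigma^2+3)$. Since $\operatorname{tr}\Sigma\le n$, it lowers the unnormalized squared error by
$$2\beta\,\mathbb E_a|\Sigma a|^2-\beta^2\,\mathbb E_a\big[|\Sigma a|^2(\sigma^2+a^\top\Sigma a)\big]\ge\beta|\Sigma|_F^2/n.$$
Thus $\partial_\mu M\le\partial_\gamma M/(\sigma^2+3)$, and $M$ does not decrease along the first leg. By Lemma A.5, the error from $m$ rows is at most
$$M(\alpha_1,0)+o(1)\le v+C\rho(s_0)+o(1).$$
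Let $n\to\infty$, then $\kappa\to0$, and then $\alpha'\to\alpha$. This proves (a).

**Part (d).** Let $\gamma=1/t>\gamma^*=1/t^*$, and take $U=\epsilon x+\sqrt\epsilon\,g$ with fresh noise. Write $\ell(\cdot)$ for the information density between $x$ and an observation. Conditional independence gives
$$\imath(U;Y)=\ell(U)+\ell(Y)-\ell(U,Y),$$
and likewise with $x_t$ in place of $Y$. By Lemma A.4, the two densities divided by $n$ concentrate w.o.p. at
$$\iota(\epsilon)-[\Phi(\alpha,\epsilon)-\Phi(\alpha,0)]\qquad\text{and}\qquad\iota(\epsilon)-[\iota(\gamma+\epsilon)-\iota(\gamma)].$$
Their second moments are controlled by fact 1.

The first bracket is at least $\epsilon v^*/2+o(\epsilon)$, by (A.12). For the second, note that the per-pixel denoising error $M(\gamma)$ satisfies $M'\le-M^2$, by (2.1) and Cauchy–Schwarz. Together with (a), this gives
$$\iota(\gamma+\epsilon)-\iota(\gamma)\le\frac\epsilon2\cdot\frac{v^*}{1+v^*(\gamma-\gamma^*)}.$$
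Since $v^*>0$, the second bracket is strictly smaller than the first for small $\epsilon$. So Lemma A.1 applies.

It remains to check that its alternative $q_0$ is information stable. Fix any SNR $\gamma'$, and draw $z$ from the first component of $q_{1/\gamma'}$. Then
$$\frac{q_{1/\gamma'}(z)}{p_{1/\gamma'}(z)}=\frac{e^{\imath(U_1;z)}}N+\frac1N\sum_{k\ge2}e^{\imath(U_k;z)}.$$
For each $\delta>0$, the second term is at most $e^{\delta n}$ w.o.p., because its mean is at most one. The whole ratio is at least $e^{-\delta n}$ w.o.p., as for any likelihood ratio under its numerator. Hence its logarithm divided by $n$ concentrates w.o.p. at
$$\max\{0,\ \iota(\epsilon)+\iota(\gamma')-\iota(\gamma'+\epsilon)-R\}.$$
The information density under $q_0$ therefore concentrates as well, and by fact 2 so does its conditional mean given $x$.

These probabilities include the draw of $U_1,\dots,U_N$. By Markov's inequality and Borel–Cantelli, almost every sequence of draws satisfies both (4.1) and these concentration bounds, for all rational $\gamma'$ and $\delta$. Fact 3 extends the bounds to every $\gamma'$. ∎
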